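# Search directions in semidefinite programming beyond condition number nine

Claude

*Autonomous unpublished manuscript*

**Abstract**

The Alizadeh–Haeberly–Overton (AHO) search direction for semidefinite programming can fail to exist at a pair of positive definite $n\times n$ iterates $X,S$. Let $\lambda_1\ge\dots\ge\lambda_n$ be the eigenvalues of $XS$. Tunçel and Wolkowicz proved that if $\lambda_1\le9\lambda_n$, then this direction, and every other direction in the Monteiro–Zhang family, exists and is unique for all linearly independent constraints.

We weaken their hypothesis to
$$\lambda_1\le9\lambda_n+\kappa_n(\lambda_{n-1}-\lambda_n)$$
and find the best constant $\kappa_n$ for every $n\ge2$. It equals $(\gamma_n-9)/(\gamma_n-1)$, where $\gamma_n$ is given by an explicit scalar equation and decreases from $7+4\sqrt3$ to about $11.44$. We prove that $\gamma_n$ is exactly the largest value of $\lambda_1/\lambda_n$ at which the whole family can be well defined for all such constraints. The best dimension-free radius of a Frobenius neighbourhood of the central path with this property lies between $0.906$ and $0.91$. For the AHO direction itself, we also give a sufficient matrix inequality, applicable at any condition number, that contains both the Tunçel–Wolkowicz bound and the Shida–Shindoh–Kojima condition $XS+SX\succeq0$. The main tool is a sharp inequality for matrices with real eigenvalues.

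*AMS classification:* 90C22; 90C51; 15A24; 15A45

*Keywords:* Semidefinite programming; Search directions; Existence and uniqueness; Lyapunov operator; Matrices with real spectrum

## 1. Introduction

A primal–dual interior-point method for semidefinite programming (SDP) obtains its step by symmetrizing and linearizing the equation $XS=\mu I$. The simplest symmetrization gives the AHO direction [1]. Applying a similarity first gives the Monteiro–Zhang family [8], which also contains the Nesterov–Todd direction [9]. The resulting linear system can be singular even when $X,S\succ0$ and the constraints are independent [11].

Two kinds of simple hypotheses on $X,S$ exclude this. Shida, Shindoh and Kojima [10] assume that $XS+SX\succeq0$. Monteiro and Zanjácomo [7] assume that the ratio of the extreme eigenvalues of $XS$ is at most $3$. Monteiro and Todd [6] allow any ratio below $3+2\sqrt2$, and Tunçel and Wolkowicz [12, Theorem 3.11] allow $9$. To our knowledge, this is the best published bound. Existence conditions remain an ingredient in the analysis of AHO methods; see [4] for a recent instance.

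We enlarge the region found in [12] in two ways. The first uses the second smallest eigenvalue of $XS$ and applies to the whole Monteiro–Zhang family. The second uses the smallest eigenvalue of $XS+SX$ and joins the two kinds of hypotheses.

Section 1.1 states the results. Section 2 proves the underlying matrix inequality. Section 3 contains the characterizations and sufficient conditions, and Section 4 the necessary conditions. Section 5 passes from the AHO direction to the Monteiro–Zhang family.

### 1.1. Preliminaries; outline of results

#### 1.1.1. Notation

Throughout, $n\ge2$ and all matrices are real. We write $\mathcal S^n$ for the symmetric $n\times n$ matrices, $\langle A,B\rangle:=\operatorname{trace}A^TB$, and $\|\cdot\|_F$ for the associated norm. For $U,Z\in\mathcal S^n$, put $L_UZ:=UZ+ZU$. The operator $L_U$ is self-adjoint, and it is positive definite if $U\succ0$.

Consider the SDP $\min\{\langle C,X\rangle:\mathcal AX=\mathbf b,\ X\succeq0\}$, where $\mathcal AX=(\langle A_i,X\rangle)_{i=1}^m$ and $\mathcal A$ is onto. For nonsingular $P$, let $\mathcal H_P(M):=PMP^{-1}+(PMP^{-1})^T$. The Monteiro–Zhang direction at $(X,y,S)$, with $X,S\succ0$ and target value $\mu$, is defined by
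$$
\begin{aligned}
\mathcal A^*\Delta y+\Delta S&=C-\mathcal A^*y-S,\\
\mathcal A\,\Delta X&=\mathbf b-\mathcal AX,\\
\mathcal H_P(X\Delta S+\Delta X\,S)&=\mathcal H_P(\mu I-XS).
\end{aligned}\tag{1.1}
$$
The AHO direction is the case $P=I$. Unless stated otherwise, $\lambda_1\ge\dots\ge\lambda_n>0$ are the eigenvalues of $XS$. We call $\lambda_1/\lambda_n$ the *condition number* of the pair.

**Definition 1.1.** A pair $X,S\succ0$ is *regular* if (1.1) with $P=I$ has a unique solution for every $m$ and every surjective $\mathcal A$. A vector $\lambda\in\mathbb R^n_{++}$ is *admissible* if every pair $X,S\succ0$ whose product has spectrum $\lambda$ is regular. The set of admissible vectors is $\Gamma_n$.

At any fixed pair, the spectrum is admissible exactly when all Monteiro–Zhang directions are well defined for all surjective $\mathcal A$; see Theorem 5.1.

#### 1.1.2. Monteiro–Zanjácomo (MZ) type conditions

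In this terminology, [12, Theorem 3.11] states that
$$\lambda_1\le9\lambda_n\quad\Longrightarrow\quad\lambda\in\Gamma_n.\tag{1.2}$$
For $0<\rho<1$, define
$$\psi_n(\rho):=\frac n{2\rho}\tanh\Big(\frac2n\operatorname{artanh}\rho\Big),\qquad \psi_\infty(\rho):=\frac{\operatorname{artanh}\rho}{\rho}.$$
Let $r_n$ be the unique root $r>1$ (see Corollary 3.5) of
$$\psi_n\!\left(\sqrt{\frac{(r-1)^3(3r+1)}{(r+1)^3(3r-1)}}\right)=\frac{(r+1)^2(3r-1)}{6r^2(r-1)},\tag{1.3}$$
and set
$$\gamma_n:=r_n^2,\qquad\kappa_n:=\frac{\gamma_n-9}{\gamma_n-1}.$$
Rounded values are as follows.

| $n$ | 2 | 3 | 4 | $\infty$ |
|---|---|---|---|---|
| $\gamma_n$ | 13.93 | 12.39 | 11.95 | 11.44 |
| $\kappa_n$ | 0.381 | 0.297 | 0.269 | 0.234 |

Our main result (Theorems 3.6 and 4.1) is
$$\boxed{\ \lambda_1\le9\lambda_n+\kappa_n(\lambda_{n-1}-\lambda_n)\quad\Longrightarrow\quad\lambda\in\Gamma_n\quad\Longrightarrow\quad\lambda_1\le\gamma_n\lambda_n.\ }\tag{1.4}$$
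Both $\kappa_n$ and $\gamma_n$ are best possible for every $n$. The two outer conditions coincide when $\lambda_1=\lambda_{n-1}$. Theorem 3.3 gives a further, nonlinear test on the same three eigenvalues. We do not determine all of $\Gamma_n$ for $n\ge3$.

On the negative side, [12, Example 1.5] exhibits one nonregular pair, with condition number about $23.79$. The second implication in (1.4) excludes every spectrum with condition number above $\gamma_n$.

#### 1.1.3. Shida–Shindoh–Kojima (SSK) type conditions

Let $r\ge3$ satisfy $\lambda_1\le r^2\lambda_n$. Theorem 3.7 shows that $(X,S)$ is regular if
$$(r-3)(XS+SX)+2(r+1)\lambda_nI\succ0.\tag{1.5}$$
For $r=3$ this holds automatically, which gives (1.2). It also holds for every $r\ge3$ when $XS+SX\succeq0$, which gives the condition of [10].

For $r>3$, condition (1.5) tolerates a negative eigenvalue of $XS+SX$. The tolerance is within a factor $3$ of the best possible when $n\ge3$, and it is asymptotically exact as $r\to\infty$ (Proposition 3.8).

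#### 1.1.4. Comparison examples

**Example 1.2.** In any dimension $n\ge3$, a spectrum with $(\lambda_1,\lambda_{n-1},\lambda_n)=(11,10,1)$ is admissible by (1.4). A spectrum with $(\lambda_1,\lambda_{n-1},\lambda_n)=(10.24,4,1)$ is admissible by Theorem 3.3, where $\psi_n(\rho)\le\psi_\infty(\rho)<1.12<\Theta$. Neither is covered by (1.2).

**Example 1.3.** Let
$$X=\begin{pmatrix}1&1\\1&2\end{pmatrix},\qquad S=\begin{pmatrix}1&0\\0&7\end{pmatrix},\qquad\text{so that}\quad XS+SX=\begin{pmatrix}2&8\\8&28\end{pmatrix}.$$
The last matrix is indefinite. The eigenvalues of $XS$ are $(15\pm\sqrt{197})/2$, with ratio about $30.1$. Thus neither (1.2) nor the condition of [10] applies, but (1.5) holds with $r=6$.

## 2. Linear algebra results

### 2.1. Matrices with real eigenvalues

Let $\mathcal R^n$ be the set of $n\times n$ matrices whose eigenvalues are all real. For a matrix $N$, we always write
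$$H:=\tfrac12(N+N^T),\qquad K:=\tfrac12(N-N^T).$$
We use the classical inequality
$$\|H\|_F^2-\|K\|_F^2=\operatorname{trace}N^2\ge0\qquad(N\in\mathcal R^n).\tag{2.1}$$
In particular, $H=0$ forces $N=0$ for $N\in\mathcal R^n$.

By Schur's theorem, each $N\in\mathcal R^n$ is orthogonally similar to a lower triangular matrix. Perturbing its diagonal shows that the diagonalizable members of $\mathcal R^n$ are dense in $\mathcal R^n$.

The proof of (1.2) in [12] rests on the sign of the trace of a square, as in (2.1). We use the triangular form as well. Recovering $K$ from $H$ by triangular truncation is a standard device in the theory of Volterra operators [3]. Here it leads to an extremal problem that can be solved exactly.

### 2.2. A sharp inequality

**Lemma 2.1.** *Let $0<\rho<1$ and $-1=\xi_0<\xi_1<\dots<\xi_n=1$. Put*
$$T:=\frac12\sum_{i=1}^n\frac{\xi_i-\xi_{i-1}}{1-\rho^2\xi_{i-1}\xi_i}.$$
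*Then $(1+\rho^2)^{-1}\le T\le\psi_n(\rho)$, and the upper bound is attained. Moreover, $\psi_n(\rho)$ is nondecreasing in $\rho$, and it increases strictly with $n$ from $\psi_2=1$ to the limit $\psi_\infty(\rho)$.*

**Proof.** Each denominator is at most $1+\rho^2$, which gives the lower bound. Write $\rho=\tanh\theta$ and $\rho\xi_i=\tanh\theta_i$. Then
$$T=\frac1{2\rho}\sum_{i=1}^n\tanh(\theta_i-\theta_{i-1}).$$
The increments are positive and sum to $2\theta$. Concavity of $\tanh$ on $[0,\infty)$ gives $T\le\psi_n(\rho)$, with equality for equal increments.

The dependence on $n$ follows because $(\tanh s)/s$ is strictly decreasing and tends to $1$ as $s\downarrow0$. Finally,
$$\theta\,\frac{d}{d\theta}\log\psi_n=\frac{4\theta/n}{\sinh(4\theta/n)}-\frac{2\theta}{\sinh2\theta}\ge0.\qquad\square$$

**Theorem 2.2.** *Let $\alpha,\beta>0$ with $\alpha+\beta<1$, and put*
$$\rho:=\sqrt{\frac{\alpha\beta}{(1-\alpha)(1-\beta)}}\in(0,1),\qquad J_n:=\frac{(1-\alpha)(1-\beta)}{\psi_n(\rho)}.$$
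*Then $J_n<1+\alpha-\beta$. For every $N\in\mathcal R^n$ and every unit vector $u$,*
$$\|H\|_F^2-2\alpha\|Hu\|^2-2\beta\|Ku\|^2\ \ge\ \frac{2\alpha(J_n-\alpha)}{1+\alpha-\beta-J_n}\,(u^THu)^2.\tag{2.2}$$
*For each $u$, equality holds for some $N\in\mathcal R^n$ with $u^THu=1$.*

**Proof.** The statement is orthogonally invariant, so we may take $N$ lower triangular. Then $H$ is an arbitrary symmetric matrix and $K_{ij}=s_{ij}H_{ij}$, where $s_{ij}:=\operatorname{sign}(i-j)$. By continuity, we may assume that all $u_i\ne0$. Put
$$w_i:=u_i^2,\qquad h_{ij}:=\frac{H_{ij}}{u_iu_j},\qquad f_i:=\sum_jw_jh_{ij},\qquad g_i:=\sum_js_{ij}w_jh_{ij}.$$
Then $\sum_iw_i=1$, $\sum_iw_ig_i=0$ and $p:=u^THu=\sum_iw_if_i$. The left side of (2.2) is the quadratic form
$$F(h)=\sum_{i,j}w_iw_jh_{ij}^2-2\alpha\sum_iw_if_i^2-2\beta\sum_iw_ig_i^2,\qquad h\in\mathcal S^n.$$

*Step 1: stationary points.* Suppose that $h$ is stationary for $F$ on a level set of the linear function $p$. Then, for some multiplier $\ell$,
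$$h_{ij}-\alpha(f_i+f_j)-\beta s_{ij}(g_i-g_j)=\ell\qquad\text{for all }i,j.\tag{2.3}$$
Multiplying by $w_iw_jh_{ij}$ and summing gives $F(h)=\ell p$. We now compute $\ell$.

Set
$$d_i:=h_{ii}=2\alpha f_i+\ell,\qquad\tau:=\sum_iw_id_i=2\alpha p+\ell.\tag{2.4}$$
Equation (2.3) becomes
$$h_{ij}=\tfrac12(d_i+d_j)+\beta s_{ij}(g_i-g_j).\tag{2.5}$$
For $0\le i\le n$, let $\xi_i$, $D_i$ and $G_i$ be the values of
$$\sum_{j\le i}w_jz_j-\sum_{j>i}w_jz_j$$
for $z_j=1$, $z_j=d_j$ and $z_j=g_j$, respectively. For $i\ge1$, this expression equals $\sum_js_{ij}w_jz_j+w_iz_i$. Also $\xi_0=-1$, $\xi_n=1$ and $\xi_i-\xi_{i-1}=2w_i$.

Inserting (2.5) into the definitions of $g_i$ and $f_i$ gives
$$2(1-\beta)g_i=\xi_{i-1}d_i+D_i,\tag{2.6}$$
$$2f_i=d_i+\tau+2\beta(\xi_ig_i-G_i).\tag{2.7}$$
Multiply (2.6) by $2w_i$ to obtain
$$2(1-\beta)(G_i-G_{i-1})=\xi_{i-1}(D_i-D_{i-1})+(\xi_i-\xi_{i-1})D_i=\xi_iD_i-\xi_{i-1}D_{i-1}.$$
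Since $G_0=0$ and $\xi_0D_0=\tau$, summation yields $2(1-\beta)G_i=\xi_iD_i-\tau$. Together with (2.6), this gives
$$2(1-\beta)(\xi_ig_i-G_i)=\xi_{i-1}\xi_id_i+\tau.$$
Substitute this into (2.7), and the result into the first equation of (2.4). We get
$$(1-\alpha)(1-\beta)(1-\rho^2\xi_{i-1}\xi_i)\,d_i=\alpha\tau+(1-\beta)\ell.\tag{2.8}$$

Let $T$ be as in Lemma 2.1, and put $J:=(1-\alpha)(1-\beta)/T$. Solving (2.8) for $d_i$ and summing with weights $w_i$ gives $J\tau=\alpha\tau+(1-\beta)\ell$. By (2.4),
$$(1+\alpha-\beta-J)\,\ell=2\alpha(J-\alpha)\,p.$$
The lower bound on $T$ gives $J\le(1-\alpha)(1-\beta)+\alpha\beta$, and hence
$$1+\alpha-\beta-J\ge2\alpha(1-\beta)>0.$$
Every stationary point therefore satisfies
$$\ell=\phi(J)p,\qquad F(h)=\phi(J)p^2,\qquad\text{where }\ \phi(J):=\frac{2\alpha(J-\alpha)}{1+\alpha-\beta-J}.\tag{2.9}$$

*Step 2: $F$ is positive definite on $\{p=0\}$.* A vector $h$ in the kernel of the restricted form is a stationary point with $p=0$. Equations (2.9), (2.4), (2.8), (2.6) and (2.5) give, in turn, $\ell=0$, $\tau=0$, $d=0$, $g=0$ and $h=0$. Thus the restricted form is nondegenerate.

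The same argument applies with $(t\alpha,t\beta)$ in place of $(\alpha,\beta)$, for each $0<t\le1$. At $t=0$ the form is positive definite. By continuity of its eigenvalues, it is positive definite at $t=1$.

*Step 3: minimization.* By Step 2, $F$ attains a minimum on every level set of $p$. By (2.9), this minimum is $\phi(J)p^2$. Lemma 2.1 gives $J_n\le J<1+\alpha-\beta$, and $\phi$ is increasing on $(-\infty,1+\alpha-\beta)$. This proves (2.2).

For equality, choose the weights $w_i$ so that $T=\psi_n(\rho)$, and take the minimizer on $\{p=1\}$. An orthogonal similarity moves this example to any prescribed $u$. $\square$

## 3. Conditions for existence and uniqueness

### 3.1. Characterizations

#### 3.1.1. Conditions on a pair

The sufficiency part of the next lemma is contained in [12, Theorem 3.9]. We also need its converse.

**Lemma 3.1.** *A pair $X,S\succ0$ is regular if and only if $\langle L_XZ,L_SZ\rangle>0$ for all $0\ne Z\in\mathcal S^n$. If the pair is not regular, then the AHO system is singular for some surjective $\mathcal A$ with $m=1$.*

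**Proof.** Let $\mathcal L$ be the null space of $\mathcal A$. The AHO system is nonsingular exactly when the map
$$\mathcal L\times\mathcal L^\perp\to\mathcal S^n,\qquad(\Delta X,\Delta S)\mapsto L_S\Delta X+L_X\Delta S$$
is injective. The two spaces have equal dimension. Hence the system is singular exactly when some $Z\ne0$ is orthogonal to the range, that is, when $L_SZ\in\mathcal L^\perp$ and $L_XZ\in\mathcal L$.

These inclusions imply $\langle L_XZ,L_SZ\rangle=0$. Conversely, if this inner product vanishes for some $Z\neq0$, then they hold with $m=1$ and $A_1:=L_SZ\ne0$.

Thus regularity means that the quadratic form has no nontrivial zero. Its value at $Z=I$ is $4\langle X,S\rangle>0$, so this is equivalent to positive definiteness. $\square$

#### 3.1.2. Conditions on a spectrum

For $\lambda\in\mathbb R^n_{++}$, put $v_i:=\sqrt{\lambda_i}$ and $V:=\operatorname{Diag}(v)$. As in [12], we use the Nesterov–Todd scaling. The positive definite pairs whose product has spectrum $\lambda$ are precisely
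$$X=WVW^T,\qquad S=W^{-T}VW^{-1},\qquad W\text{ nonsingular}.\tag{3.1}$$
Indeed, (3.1) gives $XS=WV^2W^{-1}$. Conversely, if $S^{1/2}XS^{1/2}=QV^2Q^T$ with $Q$ orthogonal, take $W=S^{-1/2}QV^{1/2}$.

Define
$$q_v(N):=\sum_{i,j}\big[(v_i+v_j)^2H_{ij}^2-(v_i-v_j)^2K_{ij}^2\big]=2\operatorname{trace}(V^2N^2+VN^TVN).$$
For a pair (3.1), $Z\in\mathcal S^n$ and $N:=W^{-1}ZW$, we have
$$\langle L_XZ,L_SZ\rangle=\langle NV+VN^T,\ VN+N^TV\rangle=q_v(N).\tag{3.2}$$
Define also
$$B(N):=HN+N^TH=2H^2+HK-KH.$$
For symmetric $Y$, we have $\langle Y,B(N)\rangle=\operatorname{trace}Y(N^2+N^TN)$. Consequently,
$$q_v(N)=2\big\langle V^2,\ B(V^{1/2}NV^{-1/2})\big\rangle.\tag{3.3}$$

**Proposition 3.2.** *For $\lambda\in\mathbb R^n_{++}$, the following are equivalent:*

1. *$\lambda\in\Gamma_n$.*
2. *$q_v(N)\ge0$ for all $N\in\mathcal R^n$.*
3. *$\langle Y,B(N)\rangle\ge0$ for all $N\in\mathcal R^n$ and all $Y\in\mathcal S^n$ with spectrum $\lambda$.*

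*In particular, $\Gamma_n$ is a convex cone and is relatively closed in $\mathbb R^n_{++}$.*

**Proof.** Every diagonalizable $N\in\mathcal R^n$ has the form $W^{-1}ZW$ with $Z$ diagonal. So 1 implies 2 by Lemma 3.1, (3.2) and density.

Assume 2, and suppose that (3.2) vanishes for some $W$ and $Z$. Then $N=W^{-1}ZW$ minimizes $q_v$ on $\mathcal R^n$. Write $N=E\operatorname{Diag}(z)E^{-1}$. Each line
$$t\mapsto N+tEe_ie_j^TE^{-1}$$
lies in $\mathcal R^n$, and the directions of these lines span all matrices. Hence the gradient of $q_v$ vanishes at $N$. This gives $H=0$, so $N=0$ and $Z=0$. Lemma 3.1 now yields 1.

Statements 2 and 3 are equivalent by (3.3), because $\mathcal R^n$ is invariant under similarity and $B(QNQ^T)=QB(N)Q^T$ for orthogonal $Q$. In 3 it therefore suffices to take $Y=\operatorname{Diag}(\lambda)$. This describes $\Gamma_n$ by homogeneous linear inequalities in $\lambda$. $\square$

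### 3.2. Sufficient conditions independent of the constraints

#### 3.2.1. Conditions of MZ type

From now on,
$$a:=\sqrt{\lambda_n},\qquad b:=\sqrt{\lambda_{n-1}},\qquad c:=\sqrt{\lambda_1}.$$

**Theorem 3.3.** *Suppose that $a<b$ and $c<2a+b$. Define*
$$\rho:=\frac{b-a}{a+2b-c}\sqrt{\frac{(a+3b)(2c-a-b)}{(a+c)(2b+c-a)}},$$
$$\Theta:=\frac{2(a+b)(a+c)(2b+c-a)(a+2b-c)^2}{(b-a)(b+c)(3b-c)\,\big[2a^2+8ab+2b^2+(c-a)^2\big]}.$$
*Then $0<\rho<1$, and $\lambda\in\Gamma_n$ whenever*
$$\psi_n(\rho)\le\Theta.\tag{3.4}$$
*If $b=c$, then (3.4) is also necessary.*

**Proof.** Let $N\in\mathcal R^n$, $u:=e_n$ and $p:=u^THu$. In $q_v(N)$, separate the entry $(n,n)$, the rest of the last row and column, and the remaining block. Using $b\le v_i\le c$ for $i<n$, and then (2.1), we obtain
$$
\begin{aligned}
q_v(N)\ge{}&4a^2p^2+2(a+b)^2\big(\|Hu\|^2-p^2\big)+4b^2\big(\|H\|_F^2-2\|Hu\|^2+p^2\big)\\
&-2(c-a)^2\|Ku\|^2-(c-b)^2\big(\|H\|_F^2-2\|Ku\|^2\big).
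\end{aligned}\tag{3.5}
$$
If $b=c$, this is an identity.

Put $\omega:=(b+c)(3b-c)$, which is positive since $c<3b$, and
$$\alpha:=\frac{(b-a)(a+3b)}\omega,\qquad\beta:=\frac{(b-a)(2c-a-b)}\omega,\qquad\zeta:=\frac{(b-a)^2}\omega.$$
The right side of (3.5) equals
$$\omega\big(\|H\|_F^2-2\alpha\|Hu\|^2-2\beta\|Ku\|^2+2\zeta p^2\big).\tag{3.6}$$
We have $\alpha,\beta>0$ and
$$
\begin{aligned}
\omega(1-\alpha)&=(a+c)(a+2b-c),\\
\omega(1-\beta)&=(2b+c-a)(a+2b-c),\\
\omega(1-\alpha-\beta)&=(b+c)(2a+b-c)>0.
\end{aligned}
$$
So Theorem 2.2 applies, and its $\rho$ is the one in the statement. By that theorem, including its equality case, (3.6) is nonnegative on $\mathcal R^n$ if and only if
$$\alpha(J_n-\alpha)+\zeta(1+\alpha-\beta-J_n)\ge0,$$
that is,
$$(\alpha-\zeta)J_n\ge\alpha^2-\zeta(1+\alpha-\beta).\tag{3.7}$$
Expansion gives
$$\alpha-\zeta=\frac{2(b-a)(a+b)}\omega,\qquad \alpha^2-\zeta(1+\alpha-\beta)=\frac{(b-a)^2}{\omega^2}\big[2a^2+8ab+2b^2+(c-a)^2\big].$$
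Since $J_n=(1-\alpha)(1-\beta)/\psi_n(\rho)$, inequality (3.7) is exactly (3.4). Both assertions now follow from Proposition 3.2. $\square$

**Remark 3.4.** The right side of (3.5) is at least $\big(4a^2-(c-a)^2\big)\|H\|_F^2$. Hence (3.4) holds whenever $a<b$ and $\lambda_1\le9\lambda_n$. Replacing $\psi_n$ by $\psi_\infty$ gives a sufficient test that does not depend on $n$.

**Corollary 3.5.** *For $2\le n\le\infty$, equation (1.3) has a unique root $r_n>1$. The numbers $\gamma_n=r_n^2$ decrease strictly from $\gamma_2=7+4\sqrt3$ to the limit $\gamma_\infty\in(11.42,\,11.5)$. For finite $n$ and $\gamma>1$,*
$$(\gamma,\dots,\gamma,1)\in\Gamma_n\iff\gamma\le\gamma_n.$$
*At $\gamma=\gamma_n$, the form $q_v$ vanishes at some nonzero $N\in\mathcal R^n$.*

**Proof.** Take $a=1$ and $b=c=r$ in Theorem 3.3. The two sides of (3.4) become the two sides of (1.3). With $x:=1/r\in(0,1)$,
$$\Theta=\frac{(1+x)^2(3-x)}{6(1-x)},\qquad\frac d{dx}\log\rho^2=\frac6{9-x^2}-\frac6{1-x^2}<0.$$
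As $r$ increases, $\Theta$ therefore decreases strictly from $\infty$ to $1/2$, while $\psi_n(\rho)\ge1$ is nondecreasing. This proves that the root exists and is unique, and it proves the stated equivalence.

At the root, (3.7) is an equality, so the extremal matrix of Theorem 2.2 is a zero of $q_v$. Monotonicity and convergence of $r_n$ follow from those of $\psi_n$.

For $n=2$, equation (1.3) reduces to $(3r+1)(r^2-4r+1)=0$. For $n=\infty$, its left side lies in $(1.0740,\,1.0746)$ at both $r=3.38$ and $r=3.39$. Its right side equals $1.0748\ldots$ and $1.0723\ldots$ at these points. Hence $3.38<r_\infty<3.39$. $\square$

Convexity of $\Gamma_n$ now gives the first implication in (1.4).

**Theorem 3.6.** *If*
$$\lambda_1\le9\lambda_n+\kappa_n(\lambda_{n-1}-\lambda_n),\tag{3.8}$$
*then $\lambda\in\Gamma_n$. For every $n\ge2$, we have $\kappa_n>0.23$, and the statement is false with any larger constant in place of $\kappa_n$.*

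**Proof.** Put
$$s:=\frac{\lambda_{n-1}-\lambda_n}{\gamma_n-1}\ge0,\qquad\lambda':=\lambda-s(\gamma_n,\dots,\gamma_n,1).$$
Then $\lambda'_1\ge\dots\ge\lambda'_{n-1}=\lambda'_n$, and (3.8) reads $\lambda'_1\le9\lambda'_n$. Hence either $\lambda'=0$, or $\lambda'$ is positive and belongs to $\Gamma_n$ by (1.2). Corollary 3.5 and Proposition 3.2 give $\lambda\in\Gamma_n$.

The bound $\kappa_n>0.23$ follows from $\gamma_n>11.42$. If $\kappa>\kappa_n$, then $\gamma<9+\kappa(\gamma-1)$ holds at $\gamma=\gamma_n$, and hence at some $\gamma>\gamma_n$. For this $\gamma$, the vector $(\gamma,\dots,\gamma,1)$ is not admissible. $\square$

#### 3.2.2. Conditions of SSK type

The proof of (1.2) in [12] uses one scalar multiplier. Adding a multiplier for $\operatorname{trace}(V^2N^2)$ brings in the matrix $XS+SX$. The proof below does not use Section 3.2.1, and its case $r=3$ proves (1.2).

**Theorem 3.7.** *Let $X,S\succ0$, and let $r\ge3$ satisfy $\lambda_1\le r^2\lambda_n$. If (1.5) holds, then $(X,S)$ is regular.*

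**Proof.** Rescale $X$ so that $\lambda_n=1$. Put
$$t:=\frac2{r-1}\in(0,1],\qquad k(x,y):=2(1+t)-t(x^2+y^2).$$
We claim that $|k(x,y)|\le2xy$ on $[1,r]^2$. First, $k\le2\le2xy$. Second, $k+2xy$ is concave in each variable separately. Its values at the corners are $4$, $0$, $0$ and $2(1+t)+2(1-t)r^2$, so it is nonnegative.

Use (3.1), with $N=W^{-1}ZW$. Since $H_{ij}^2-K_{ij}^2=N_{ij}N_{ji}$, the claim gives
$$
\begin{aligned}
q_v(N)&=\sum_{i,j}\big[(v_i^2+v_j^2)(H_{ij}^2-K_{ij}^2)+2v_iv_j(H_{ij}^2+K_{ij}^2)\big]\\
&\ge\sum_{i,j}\big[v_i^2+v_j^2+k(v_i,v_j)\big]N_{ij}N_{ji}\\
&=2(1-t)\operatorname{trace}(V^2N^2)+2(1+t)\operatorname{trace}N^2\\
&=\frac1{r-1}\big\langle Z^2,\ (r-3)(XS+SX)+2(r+1)I\big\rangle.
\end{aligned}
$$
This is positive for $Z\ne0$. Apply (3.2) and Lemma 3.1. $\square$

For $r>3$, let $\delta_n(r)$ be the infimum of $-\lambda_{\min}(XS+SX)/(2\lambda_n)$ over all nonregular pairs with $\lambda_1\le r^2\lambda_n$. It is the largest tolerance that a condition of the form (1.5) could allow.

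**Proposition 3.8.** *For $n\ge3$ and $r>3$,*
$$\frac{r+1}{r-3}\le\delta_n(r)\le\frac{3r-1}{r-3}.$$
*As $r\to\infty$, we have $\delta_n(r)=\dfrac{r+1}{r-3}+O(r^{-2})$, uniformly in $n\ge2$.*

**Proof.** The lower bound holds for all $n\ge2$ by Theorem 3.7. For $g>1$, put $s:=\sqrt{(g-1)(g+r)}$ and
$$X_0:=\begin{pmatrix}g&s\\s&g+r-1\end{pmatrix},\qquad S_0:=\begin{pmatrix}g&-s\\-s&g+r-1\end{pmatrix}.$$
Both matrices are positive definite, with determinant $r$. Their product is the square of $X_0\operatorname{Diag}(1,-1)$, whose eigenvalues are $1$ and $-r$.

Let $X:=X_0\oplus I_{n-2}$ and $S:=S_0\oplus I_{n-2}$. Then $\lambda_n=1$ and $\lambda_1=r^2$. The matrix $\frac12(XS+SX)$ is diagonal, and its smallest entry is $g^2-s^2=r-(r-1)g$.

If $n\ge3$ and $Z=e_1e_3^T+e_3e_1^T$, then
$$\langle L_XZ,L_SZ\rangle=2\big[(g+1)^2-s^2\big]=2\big[r+1-(r-3)g\big].$$
The choice $g=(r+1)/(r-3)$ gives a nonregular pair with $(r-1)g-r=(3r-1)/(r-3)$.

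For any $n\ge2$ and $Z=e_1e_1^T$, the inner product is $4g^2-2s^2$. It vanishes when $r=g(g+1)/(g-1)$. For large $r$, this equation has a solution $g=1+O(1/r)$. Then $\delta_n(r)\le s^2-g^2=g^2$, and
$$g^2-\frac{r+1}{r-3}=\frac{(g-1)^2(g^2+1)}{g^2-2g+3}=O(r^{-2}).\qquad\square$$

## 4. Geometric properties

Corollary 3.5 concerns spectra of one special shape. We now show that no other shape permits a larger condition number. The reason is that, for an extremal $N$, the matrix $B(N)$ has at most one negative eigenvalue.

**Theorem 4.1.** *For every $n\ge2$,*
$$\max\{\lambda_1/\lambda_n:\lambda\in\Gamma_n\}=\gamma_n.$$

**Proof.** The value $\gamma_n$ is attained by Corollary 3.5. For the upper bound, put
$$\varepsilon:=1-1/\gamma_n,\qquad u:=e_n,\qquad Y_0:=I-\varepsilon uu^T.$$
The spectrum of $Y_0$ is admissible. By Corollary 3.5 and (3.3), there is a nonzero $N\in\mathcal R^n$ with $\langle Y_0,B(N)\rangle=0$. Let $\eta_1\ge\dots\ge\eta_n$ be the eigenvalues of $B:=B(N)$.

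By Proposition 3.2, $\operatorname{trace}B-\varepsilon z^TBz\ge0$ for every unit vector $z$, with equality at $z=u$. Hence
$$Bu=\eta_1u,\qquad\varepsilon\eta_1=\operatorname{trace}B=2\|H\|_F^2>0.\tag{4.1}$$

The matrix $N$ minimizes $\operatorname{trace}Y_0(N^2+N^TN)$ over its similarity class. The derivative of this function in a direction $E$ is $\operatorname{trace}(ME)$, where
$$M:=Y_0N+NY_0+2Y_0N^T=4H-\varepsilon R,\qquad R:=uu^T(N+2N^T)+Nuu^T.$$
Taking $E=AN-NA$ with $A$ arbitrary gives $MN=NM$. Thus
$$4(HK-KH)=\varepsilon(RN-NR).$$
If $z$ is orthogonal to both $u$ and $Nu$, then $z^TRNz=z^TNRz=0$, and so
$$z^TBz=2\|Hz\|^2\ge0.$$
Together with (4.1), this shows that $B$ is positive semidefinite on $\mathbb Ru\oplus\{u,Nu\}^\perp$. That subspace has dimension at least $n-1$, so $\eta_{n-1}\ge0$.

Now let $\lambda\in\Gamma_n$. In Proposition 3.2, choose $Y$ with the same eigenvectors as $B$ and with its eigenvalues in the opposite order. Using $\eta_2,\dots,\eta_{n-1}\ge0$ and (4.1), we get
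$$0\le\sum_{i=1}^n\lambda_{n+1-i}\,\eta_i\le\lambda_n\eta_1+\lambda_1\sum_{i=2}^n\eta_i=\eta_1\Big(\lambda_n-\frac{\lambda_1}{\gamma_n}\Big).\qquad\square$$

Theorems 3.6 and 4.1 nearly determine the largest Frobenius neighbourhood of the central path that consists of regular pairs.

**Corollary 4.2.** *If $X,S\succ0$ and*
$$\|S^{1/2}XS^{1/2}-\nu I\|_F\le0.906\,\nu\qquad\text{for some }\nu>0,$$
*then the spectrum of $XS$ is admissible. For all sufficiently large $n$, this is false with $0.91$ in place of $0.906$.*

**Proof.** Scale so that $\nu=1$. By the Cauchy–Schwarz inequality,
$$8.77\lambda_n+0.23\lambda_{n-1}-\lambda_1\ge8-0.906\sqrt{8.77^2+0.23^2+1}>0.$$
For $n=2$, two coefficients merge, which only shortens the coefficient vector. Since $\kappa_n>0.23$, Theorem 3.6 applies.

For the second assertion, take $\gamma=11.5$ and
$$\lambda_n=\frac{\gamma+1}{\gamma^2+1},\qquad\lambda_1=\gamma\lambda_n,\qquad\lambda_2=\dots=\lambda_{n-1}=1.$$
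Its distance from $(1,\dots,1)$ is $(\gamma-1)/\sqrt{\gamma^2+1}<0.91$. By Theorem 4.1, it is not admissible once $\gamma_n<11.5$. $\square$

The same spectra with $\gamma\downarrow9$ show that (1.2) alone cannot give a radius above $8/\sqrt{82}\approx0.883$.

Finally, we bound what any test on $\lambda_1,\lambda_{n-1},\lambda_n$ can achieve. The first part below also accounts for the hypotheses $a<b$ and $c<2a+b$ in Theorem 3.3.

**Proposition 4.3.**

1. *If $n\ge3$ and $\lambda\in\Gamma_n$, then $c\le2a+b$.*
2. *Fix $0<a\le b\le c$. If, for every $n\ge3$, every spectrum with $(\lambda_1,\lambda_{n-1},\lambda_n)=(c^2,b^2,a^2)$ is admissible, then $2(c-a)^2+(c-b)^2\le12a^2$.*

**Proof.** For 1, take $N:=(e_{n-1}+e_1)e_n^T+e_n(e_{n-1}-e_1)^T$. Then $N^3=0$ and $q_v(N)=2(a+b)^2-2(c-a)^2$. Apply Proposition 3.2.

For 2, we use the discretized Volterra operator (cf. [2,3]). Let
$$u:=n^{-1/2}(1,\dots,1)^T,\qquad H:=uu^T,\qquad K_{ij}:=\operatorname{sign}(i-j)/n.$$
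Then $N=H+K$ is lower triangular, $\|K\|_F^2=1-1/n$ and $\|Ku\|^2=(1-n^{-2})/3$.

The matrix $K$ maps vectors that are even under reversal of the coordinates to odd vectors, and conversely. Let $V$ act as $a$ on $u$, as $b$ on the even vectors orthogonal to $u$, and as $c$ on the odd vectors. In an orthonormal eigenbasis of $V$, Proposition 3.2 gives
$$0\le4a^2-2(c-a)^2\|Ku\|^2-(c-b)^2\big(\|K\|_F^2-2\|Ku\|^2\big).$$
Let $n\to\infty$. $\square$

The following rounded values compare the dimension-free bounds on $\lambda_1/\lambda_n$.

| $\lambda_{n-1}/\lambda_n$ | 2.25 | 4 | 9 |
|---|---|---|---|
| Allowed by (1.2) | 9 | 9 | 9 |
| Allowed by Theorem 3.6 | 9.3 | 9.7 | 10.9 |
| Allowed by Theorem 3.3 | 9.7 | 10.3 | 11.3 |
| Upper limit from Theorem 4.1 and Proposition 4.3 | 9.9 | 10.7 | 11.4 |

## 5. Extension to the Monteiro–Zhang family

We use Monteiro's observation [5] that every Monteiro–Zhang direction is the AHO direction of a scaled problem.

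**Theorem 5.1.** *Fix $X,S\succ0$. System (1.1) has a unique solution for every nonsingular $P$ and every surjective $\mathcal A$ if and only if the spectrum of $XS$ is admissible. In particular:*

1. *All these systems have unique solutions under any of the sufficient conditions in Theorem 3.3, Theorem 3.6 and Corollary 4.2.*
2. *If $\lambda_1>\gamma_n\lambda_n$, then (1.1) is singular at $(X,S)$ for some $P$ and some surjective $\mathcal A$ with $m=1$.*

**Proof.** Put
$$\tilde X:=PXP^T,\qquad\tilde S:=P^{-T}SP^{-1},\qquad\tilde A_i:=P^{-T}A_iP^{-1},$$
and transform $\Delta X,\Delta S$ in the same way as $X,S$. Then
$$\mathcal H_P(X\Delta S+\Delta X\,S)=L_{\tilde X}\widetilde{\Delta S}+L_{\tilde S}\widetilde{\Delta X}.$$
So (1.1) is nonsingular for all surjective $\mathcal A$ exactly when $(\tilde X,\tilde S)$ is regular.

In (3.1), this transformation replaces $W$ by $PW$. As $P$ varies, $(\tilde X,\tilde S)$ therefore runs through all positive definite pairs with the given spectrum. This proves the equivalence and assertion 1. Assertion 2 follows from Theorem 4.1 and Lemma 3.1. $\square$

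For a single scaling $P$, Theorem 3.7 applies to $(\tilde X,\tilde S)$ with no restriction on the condition number. Thus (1.1) has a unique solution for every surjective $\mathcal A$ whenever $r\ge\max\{3,\sqrt{\lambda_1/\lambda_n}\}$ and
$$(r-3)\,\mathcal H_P(XS)+2(r+1)\lambda_nI\succ0.$$
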